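\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\vH}{\vec H}
\newcommand{\pa}{\partial}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A short proof of Sachkov's theorem on integrals of the
sub-Riemannian geodesic flow\\ with the growth vector $(2,3,5,8)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be the free Carnot group of rank 2 and step 4. By a theorem of
Sachkov, its normal sub-Riemannian Hamiltonian field $\vH$ has an algebra of
10 generically independent integrals, with an Abelian subalgebra of 7. We
prove this without coordinates on $G$. One block-triangular $3\times3$ matrix
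of Poisson brackets gives independence on an explicit open dense set. It also
shows that at most 7 independent functions of these integrals can be in
involution.

A separate elementary argument shows that both numbers are sharp for
integrals that are real-analytic on the whole of $T^*G$. We also recover the
Casimir functions and find all left-invariant polynomial integrals.
\end{abstract}

\section{Introduction}

The subject of this note is the following Hamiltonian system. The free
nilpotent Lie algebra $L$ of rank 2 and step 4 has a basis $X_1,\dots,X_8$
whose nonzero brackets, up to skew-symmetry, are
\begin{equation}\label{table}
\begin{gathered}
{}[X_1,X_2]=X_3,\qquad [X_1,X_3]=X_4,\qquad [X_2,X_3]=X_5,\\
[X_1,X_4]=X_6,\qquad [X_1,X_5]=[X_2,X_4]=X_7,\qquad [X_2,X_5]=X_8.
\end{gathered}
\end{equation}
View the $X_j$ as left-invariant fields on the connected simply connected
group $G$ of $L$, and put $h_j(\lambda)=\langle\lambda,X_j\rangle$ for
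$\lambda\in T^*G$. Normal extremals of the sub-Riemannian structure with the
orthonormal frame $X_1,X_2$ are the solutions of
\[
\dot\lambda=\vH(\lambda),\qquad H=\tfrac12(h_1^2+h_2^2).
\]
The main theorem of Sachkov's paper \cite[Sec.~5.1]{S} states that $\vH$ has
an algebra of 10 independent integrals and an Abelian algebra of 7 independent
integrals. Liouville integrability would require 8 in involution.

The closest earlier work is the following.
\begin{itemize}
\item
In \cite{S} the integrals are computed in coordinates. One builds a model of
$L$ in $\R^8$, solves differential equations for a rotation field, computes
the product in $G$, and derives the right-invariant frame from it. The number
of independent integrals is then stated without a separate argument.
\item
Kruglikov, Vollmer and Lukes-Gerakopoulos \cite[Secs.~3,~7]{KVL} obtain the
9-dimensional algebra of Killing fields from Tanaka theory. As an alternative
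they indicate the Baker--Campbell--Hausdorff formula and a system of
differential equations. By a computer calculation they exclude an eighth
commuting integral of degree at most 5 in the momenta.
\item
Bravo-Doddoli, Le Donne and Paddeu \cite{BLP} treat the commuting integrals
given by an Abelian subgroup containing $[G,G]$, for all metabelian nilpotent
groups. They reduce the flow to the motion of a charged particle.
\item
Non-integrability was conjectured in \cite{S}, studied through Poincar\'e maps
in \cite{BBKM}, and proved by Lokutsievskiy and Sachkov \cite{LS} by means of
separatrix splitting.
\end{itemize}

We produce the integrals by the classical Noether argument, with the rotation
supplied by the universal property of $L$. This step is standard, but it does
not give functional independence. On the Heisenberg group, for instance, the
same construction yields integrals related by $2H=g_1^2+g_2^2+2g_3h_0$, in the
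notation of Sec.~\ref{sec:group}. The simplification is that independence can
be read from table~\eqref{table}: we take the Poisson brackets of the three
integrals outside the Abelian algebra with three integrals inside it. No vector
field model, product formula, differential equation or prolongation is needed.
Counting integrals by the rank of their Poisson matrix is familiar from
noncommutative integrability \cite{MF}, and the $2\times2$ block of our matrix
occurs in the study of co-adjoint orbits in \cite[Sec.~3.4]{S}.

Secs.~\ref{sec:group} and~\ref{sec:algebra} contain the whole proof of
Sachkov's theorem. The former defines the integrals, and the latter proves
their independence.

Secs.~\ref{sec:casimir} and~\ref{sec:sharp} are complements, not used in that
proof. In Sec.~\ref{sec:casimir} we derive a symmetric model of $L$ and the
Casimir functions. In Sec.~\ref{sec:sharp} we show that every integral analytic
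on all of $T^*G$ depends on the ten known ones. We also extend to all degrees
the description of left-invariant integrals of degree at most 3 given in
\cite[Sec.~5.2]{S}.

Sec.~\ref{sec:concl} lists some remaining questions.

\section{Carnot group and its symmetries}\label{sec:group}

In this section we define nine vector fields on $G$ and their Hamiltonians.

\subsection{Right-invariant frame and rotations}

Let $Y_j$ be the right-invariant field with $Y_j(\Id)=-X_j(\Id)$. As on any Lie
group, the $Y_j$ commute with the $X_k$, have the same multiplication
table~\eqref{table}, and satisfy $Y_j(q)=-(\Ad_{q^{-1}}X_j)(q)$. The subspace
$N=\spann(X_3,\dots,X_8)$ is an Abelian ideal of $L$, so
\begin{equation}\label{frame}
X_1,\ X_2,\ Y_3,\dots,Y_8\quad\text{is a frame on } G.
\end{equation}
For the central elements, $j=6,7,8$, we have $Y_j=-X_j$.

Since $L$ is free nilpotent, the rotations
\[
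X_1\mapsto X_1\cos t-X_2\sin t,\qquad X_2\mapsto X_1\sin t+X_2\cos t
\]
extend to a one-parameter group of automorphisms of $L$. Since $G$ is simply
connected, they come from a one-parameter group $R_t$ of automorphisms of $G$.
Let $X_0$ be the vector field with the flow $R_t$. An automorphism preserves
both left and right invariance of vector fields, so $R_{t*}$ rotates $Y_1,Y_2$
exactly as it rotates $X_1,X_2$. The formula
$[X_0,E]=-\frac{d}{dt}\big|_{t=0}R_{t*}E$ gives
\begin{equation}\label{rot}
[X_0,X_1]=X_2,\quad [X_0,X_2]=-X_1,\quad [X_0,Y_1]=Y_2,\quad [X_0,Y_2]=-Y_1.
\end{equation}
This is the field called $X_0$ in \cite{S}. Indeed, the first two relations
determine a field up to a right-invariant one, and both fields vanish at $\Id$.

\subsection{Hamiltonians on $T^*G$}

We use the standard rules
$\{\langle\lambda,E\rangle,\langle\lambda,E'\rangle\}
=\langle\lambda,[E,E']\rangle$ for vector fields $E,E'$, and
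$\vH F=\{H,F\}$; see \cite{AS}. Put
\[
g_j=\langle\lambda,Y_j\rangle,\qquad h_0=\langle\lambda,X_0\rangle,\qquad
\Delta=h_6h_8-h_7^2=g_6g_8-g_7^2 .
\]
The set
\[
U=\{\lambda\in T^*G\mid H\ne0,\ h_7\ne0,\ \Delta\ne0\}
\]
is open, dense and of full measure.

\section{Algebra of integrals of the normal Hamiltonian field}
\label{sec:algebra}

Sachkov's theorem is contained in items (1) and (2) below. Item (3) shows that
taking functions of the ten integrals cannot improve the number 7.

\begin{theorem}\label{th:main}
\begin{itemize}
\item[$(1)$]
The space $I=\spann(H,g_1,\dots,g_8,h_0)$ is a Lie algebra of integrals of
$\vH$. In it $H$ is central, the $g_j$ have the multiplication
table~\eqref{table}, and
\begin{equation}\label{h0}
\begin{array}{c|cccccccc}
j&1&2&3&4&5&6&7&8\\ \hline
\{h_0,g_j\}&g_2&-g_1&0&g_5&-g_4&2g_7&g_8-g_6&-2g_7
\end{array}
\end{equation}
The subalgebra $A=\spann(H,g_3,\dots,g_8)$ is Abelian.
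\item[$(2)$]
The differentials of the 10 generators of $I$, and hence those of the 7
generators of $A$, are linearly independent at every point of $U$.
\item[$(3)$]
If $k$ functions are in involution, and their differentials at some
$\lambda\in U$ are independent and lie in
$d_\lambda I=\{d_\lambda F\mid F\in I\}$, then $k\le7$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) The $g_j$ commute with $h_1,h_2$, hence with $H$. By \eqref{rot},
$\{h_0,H\}=h_1h_2-h_2h_1=0$. The first two entries of \eqref{h0} also come from
\eqref{rot}. The others follow in turn because $\{h_0,\cdot\}$ is a derivation;
for example,
\[
\{h_0,g_6\}=\{h_0,\{g_1,g_4\}\}=\{g_2,g_4\}+\{g_1,g_5\}=2g_7 .
\]
The algebra $A$ is Abelian because $N$ is.

(2) The brackets of $g_1,g_2,h_0$ (rows) with $g_4,g_5,g_6$ (columns) form the
matrix
\begin{equation}\label{M}
M=\begin{pmatrix} g_6&g_7&0\\ g_7&g_8&0\\ g_5&-g_4&2g_7\end{pmatrix},
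\qquad \det M=2g_7\Delta\ne0\ \text{ on } U.
\end{equation}
Suppose that $F=cH+c_0h_0+\sum_{j=1}^8c_jg_j$ has zero differential at a point
$\lambda\in U$ over $q\in G$. Then the brackets of $F$ with $g_4,g_5,g_6$ vanish
at $\lambda$. Since $A$ is Abelian, this reads $(c_1,c_2,c_0)M=0$, so
$c_1=c_2=c_0=0$. The differential of $F$ along the fiber $T_q^*G$ is now the
vector
\[
c\,(h_1X_1+h_2X_2)+c_3Y_3+\dots+c_8Y_8\in T_qG .
\]
It is zero and $(h_1,h_2)\neq0$, so \eqref{frame} gives $c=c_3=\dots=c_8=0$.

(3) The Poisson bracket is a skew form on the 10-dimensional space
$d_\lambda I$. Its minor on the differentials of $g_1,g_2,h_0,g_4,g_5,g_6$
equals $(\det M)^2\ne0$. Thus its rank is at least 6, and an isotropic subspace
has dimension at most $10-3=7$.
\end{proof}

\section{Vector field model and Casimir functions}\label{sec:casimir}

In this section we obtain the explicit formulas needed in
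Sec.~\ref{sec:sharp}. They all come from the identity
\begin{equation}\label{ead}
e^{\ad x}X_3=X_3+x_1X_4+x_2X_5+\tfrac12(x_1^2X_6+2x_1x_2X_7+x_2^2X_8),
\end{equation}
where $x=x_1X_1+x_2X_2$.

\subsection{Symmetric model}

As in \cite[Lemma~3.1]{BLP}, write $q=\exp(y)\exp(x)$ with
$y=\sum_{j=3}^8y_jX_j\in N$. By nilpotency, $(x,y)$ are global coordinates in
which the product is polynomial. The map $x:G\to\R^2$ is a homomorphism, and
$R_t$ is linear in these coordinates. So $Y_1,Y_2,X_0$ are polynomial fields
that project to $-\pa_{x_1}$, $-\pa_{x_2}$, $x_2\pa_{x_1}-x_1\pa_{x_2}$.

For $j\ge3$ we have $Y_j=-\pa_{y_j}$. Hence the field $X_j$, $j\ge3$, is
obtained from $\Ad_qX_j=e^{\ad x}X_j$ by writing $\pa_{y_k}$ for each $X_k$.
The coefficients of $X_1,X_2$ depend on $x$ only, and
$x_1X_1+x_2X_2=x_1\pa_{x_1}+x_2\pa_{x_2}$, as one sees by differentiating the
curve $\exp(y)\exp(tx)$. Therefore
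\[
X_1=\pa_{x_1}-x_2V,\qquad X_2=\pa_{x_2}+x_1V
\]
for a polynomial field $V=\sum V_j(x)\pa_{y_j}$. The relation $[X_1,X_2]=X_3$
becomes $(2+x_1\pa_{x_1}+x_2\pa_{x_2})V=X_3$, and \eqref{ead} gives
\[
V=\tfrac12\pa_{y_3}+\tfrac13(x_1\pa_{y_4}+x_2\pa_{y_5})
+\tfrac18(x_1^2\pa_{y_6}+2x_1x_2\pa_{y_7}+x_2^2\pa_{y_8}).
\]

\subsection{Casimir functions on $L^*$}

The next statement is \cite[Th.~3]{S}; see \cite{P} for higher rank. We prove
it by identifying $-C/(2\Delta)$ with a critical value.

\begin{theorem}\label{th:cas}
The functions $h_6,h_7,h_8$ and
$C=h_5^2h_6-2h_4h_5h_7+h_4^2h_8-2h_3\Delta$ are Casimir functions on $L^*$. In
the domain $\Delta\ne0$ they are independent and their common level sets are
the co-adjoint orbits, so there every Casimir function is a function of them.
\end{theorem}

\begin{proof}
To $h\in L^*$ attach the quadratic polynomial
$B_h(x)=\langle h,e^{\ad x}X_3\rangle$. By \eqref{ead} it determines $h|_N$, and
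its Hessian is
$S=\left(\begin{smallmatrix}h_6&h_7\\h_7&h_8\end{smallmatrix}\right)$. If
$\Delta\ne0$, it has one critical point, with the critical value
\[
h_3-\tfrac12(h_4,h_5)S^{-1}(h_4,h_5)^T=-C/(2\Delta).
\]
The group $\exp N$ acts trivially on $N$, and $\ad X_1,\ad X_2$ commute on $N$.
Thus replacing $h$ by $h\circ\Ad_q$ translates the argument of $B_h$ by $x(q)$.
Translations preserve the Hessian and the critical value. So the four functions
are invariant for $\Delta\ne0$, and everywhere by continuity.

Conversely, two quadratic polynomials with the same nondegenerate Hessian and
the same critical value are translates of each other. So two points of a level
set can be made to agree on $N$. After that, $\exp(y_4X_4+y_5X_5)$ fixes $h|_N$
and shifts $(h_1,h_2)$ by the arbitrary vector $-(y_4,y_5)S$. Independence
follows from $\pa C/\pa h_3=-2\Delta$.
\end{proof}

\section{Absence of further analytic integrals}\label{sec:sharp}

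In this section we find the polynomial integrals on a generic level set of
$g_3,\dots,g_8$, and then pass to $T^*G$. Restricting a polynomial integral to
the complex directions where $H=0$ is a classical device for geodesic flows on
surfaces, associated with Birkhoff and Kolokol'tsov \cite{K}. For expansions of
integrals of magnetic flows by degree in the momenta, see \cite{ABM}.

\subsection{Polynomial integrals on a level set}

Fix real constants $\psi_3,\dots,\psi_8$ with
$\psi_7(\psi_6\psi_8-\psi_7^2)\ne0$, and let
\[
\Sigma=\{\lambda\in T^*G\mid g_j=-\psi_j,\ j=3,\dots,8\}.
\]
This invariant manifold has coordinates $(x,y,h_1,h_2)$, and on it $h_3$ equals
\[
B(x)=\psi_3+\psi_4x_1+\psi_5x_2
+\tfrac12(\psi_6x_1^2+2\psi_7x_1x_2+\psi_8x_2^2).
\]
Polynomials on $\Sigma$ may have complex coefficients. By the \emph{free term}
of a polynomial we mean its restriction to $h_1=h_2=0$. The projections of
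$Y_1,Y_2,X_0$ to the $x$-plane show that on $\Sigma$
\begin{equation}\label{noether}
g_1=f_1-h_1,\qquad g_2=f_2-h_2,\qquad h_0=f_0+x_2h_1-x_1h_2,
\end{equation}
with polynomial free terms $f_k(x,y)$. The operators
$\pa_{y_j}=\{\cdot\,,g_j\}$ take integrals to integrals, and they take
$g_1,g_2,h_0$ to constants on $\Sigma$. Hence $f_k$ is the sum of a linear form
$\ell_k(y)$ and a polynomial in $x$. The coefficients of $y_4,y_5,y_6$ in
$\ell_1,\ell_2,\ell_0$ form the matrix \eqref{M}, so these three forms are
linearly independent.

Introduce
\[
z,w=x_1\pm ix_2,\qquad u,v=h_1\pm ih_2,\qquad Z,W=\tfrac12(X_1\mp iX_2).
\]
Then $2H=uv$. Since $\dot h_1=-h_2h_3$ and $\dot h_2=h_1h_3$, we have
\begin{equation}\label{vH}
\vH|_\Sigma=uZ+vW+iB\,(u\pa_u-v\pa_v).
\end{equation}
On functions of $x$, the fields $Z,W$ act as $\pa_z,\pa_w$. The coefficient of
$z^2$ in $B$ is $\alpha=(\psi_6-\psi_8-2i\psi_7)/8\ne0$. Completing the square,
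write
\[
B=\alpha\zeta^2+\beta(w),\qquad \zeta=z-z_0(w).
\]
Here $z_0$ is affine, and $\deg\beta=2$ because the Hessian of $B$ is
nondegenerate.

\begin{lemma}\label{lem}
Let $F$ be a polynomial integral on $\Sigma$ with the free term $f$.
\begin{itemize}
\item[$(1)$] If $f=0$, then $H$ divides $F$.
\item[$(2)$] If all $\pa f/\pa y_j$ are constant, then
$f\in\spann_\CC(1,f_1,f_2,f_0)$. In particular, if $f$ does not depend on $y$,
it is constant.
\end{itemize}
\end{lemma}

\begin{proof}
Treat $z,w,y,u,v$ as independent complex variables. On the hyperplane $v=0$
the field \eqref{vH} equals $uT$, where $T=Z+iB\pa_u$ commutes with $\pa_u$. So
both $F$ and $\pa_uF$ are constant on the complex trajectories of $T$ in this
hyperplane. Such a trajectory is parametrized by $z\in\CC$. Along it $w$ is
constant, $y$ is polynomial in $z$, and
\begin{equation}\label{cubic}
u=i\left(\tfrac13\alpha\zeta^3+\beta\zeta\right)+\kappa,\qquad\kappa\in\CC .
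\end{equation}
Since $\vH$ is real, the complex conjugate of $F$ is also an integral. Thus
each conclusion below has a counterpart with $(z,u)$ and $(w,v)$ exchanged.

(1) Every trajectory \eqref{cubic} meets $u=0$, where $F=f=0$. So $v$ divides
$F$, and by symmetry so does $u$.

(2) Expand $F=f+au+bv+\cdots$ in powers of $u,v$. The coefficients of $u$, $v$,
$uv$ in the equation $\vH F=0$ give
\[
Zf=-iBa,\qquad Wf=iBb,\qquad Wa+Zb=0 .
\]
By the first two equations, $a$ and $b$ depend on $z,w$ only. By the third,
$a=\chi_z$ and $b=-\chi_w$ for a polynomial $\chi(z,w)$. It follows that
\[
B_z\chi_w-B_w\chi_z=i[Z,W]f=-\tfrac12X_3f,
\]
which has degree at most 2 by \eqref{ead}. Choose affine coordinates
$\sigma,\tau$ on $\CC^2$ with $B=\sigma\tau+\mathrm{const}$. The left-hand side
is a nonzero constant times $(\tau\pa_\tau-\sigma\pa_\sigma)\chi$, and this
operator multiplies $\sigma^j\tau^k$ by $k-j$. Hence all monomials of $\chi$ of
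degree greater than 2 are powers of $\sigma\tau$, and
\[
\chi=Q+\varphi(B),\qquad a=Q_z+2\alpha\zeta\,\varphi'(B),
\]
with polynomials $Q,\varphi$ such that $\deg Q\le2$. Moving a multiple of $B$
into $Q$, we may assume $\varphi'(0)=0$.

Fix $w$ with $\beta(w)\ne0$ and take a trajectory \eqref{cubic} with
$\kappa=0$. It meets $u=0$ at $\zeta=0$, and again at a point $\zeta_1\ne0$
with $\alpha\zeta_1^2=-3\beta$, where $B=-2\beta$. At both points $\pa_uF=a$.
So the two values of $a$ agree, and their difference divided by $\zeta_1$ is
\[
Q_{zz}+2\alpha\,\varphi'(-2\beta(w))=0 .
\]
As $Q_{zz}$ is constant and $\beta$ is not, $\varphi'$ is constant. Hence
$\varphi'=0$ and $\chi_{zz}=Q_{zz}=0$. By symmetry $\chi_{ww}=0$.

Thus $\chi\in\spann(1,z,w,zw)$, and $au+bv$ is a linear combination of $u$, $v$
and $wu-zv=2i(x_1h_2-x_2h_1)$. By \eqref{noether}, subtracting from $F$ a
combination of $g_1,g_2,h_0$ makes $a=b=0$. The new free term is annihilated by
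$Z$ and $W$, hence by all $X_j$, so it is constant. The last assertion follows
from the independence of $\ell_1,\ell_2,\ell_0$.
\end{proof}

\begin{proposition}\label{prop}
Every polynomial integral on $\Sigma$ is a polynomial in $H,g_1,g_2,h_0$.
\end{proposition}

\begin{proof}
We use induction on the total degree $n$ of the integral $F$ in $(y,h_1,h_2)$.
Suppose that its free term $f$ is nonzero. Let $d\le n$ be the degree of $f$ in
$y$, and let $f^{*}$ be its homogeneous part of this degree.

Apply Lemma~\ref{lem}(2) to the $y$-derivatives of $F$ of order $d$. It shows
that $f^*$ has constant coefficients. If $d\ge1$, apply it next to the
derivatives of order $d-1$. It shows that all such derivatives of $f^*$ lie in
$\spann(\ell_1,\ell_2,\ell_0)$. Complete the $\ell_k$ to a system of linear
coordinates on $N$. No other coordinate occurs in $f^*$, since it would survive
in some derivative of order $d-1$. Thus $f^*=P(\ell_1,\ell_2,\ell_0)$ for a form
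$P$ of degree $d$.

Subtracting $P(g_1,g_2,h_0)$ from $F$ removes $f^*$ and does not raise $n$.
After finitely many such steps $f=0$. By Lemma~\ref{lem}(1), what remains is
zero or $H$ times an integral of degree at most $n-2$.
\end{proof}

\subsection{Analytic integrals on $T^*G$}

\begin{theorem}\label{th:sharp}
Let $F$ be an integral of $\vH$ that is real-analytic on all of $T^*G$. Then
$d_\lambda F\in d_\lambda I$ for every $\lambda\in U$. Consequently, among such
integrals the largest number of independent ones is 10, and the largest number
of independent ones in involution is 7.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main}(2), the first claim is equivalent to
\begin{equation}\label{wedge}
dF\wedge dH\wedge dg_1\wedge\dots\wedge dg_8\wedge dh_0=0 .
\end{equation}
First let $F$ be polynomial in $(x,y,h_1,\dots,h_8)$. Each point of $U$ lies on
some $\Sigma$. By Proposition~\ref{prop}, the difference between $F$ and a
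polynomial in $H,g_1,g_2,h_0$ vanishes on $\Sigma$. So its differential there
is a combination of $dg_3,\dots,dg_8$. This proves \eqref{wedge} on $U$, hence
everywhere.

In general, give the variables $x_1,x_2,y_3,\dots,y_8$ the weights
$1,1,2,3,3,4,4,4$, and $h_1,\dots,h_8$ the weights $4,4,3,2,2,1,1,1$. The
equations $\dot q=h_1X_1+h_2X_2$ and
$\dot h_j=h_1\{h_1,h_j\}+h_2\{h_2,h_j\}$ show that $\vH$ raises weight by
exactly 3. So each weighted homogeneous component of the Taylor series of $F$
at the origin is a polynomial integral. The form in \eqref{wedge} therefore has
zero Taylor series, and it vanishes by analyticity.

Functions that are independent at some point are independent at a point of the
dense set $U$. So the last assertion follows from Theorem~\ref{th:main}.
\end{proof}

In particular, $\vH$ is not Liouville integrable by integrals analytic on all
of $T^*G$. Our argument uses analyticity at a point of the zero section and
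gives no information on the real dynamics, so it does not replace the analysis
of \cite{LS}.

\subsection{Left-invariant polynomial integrals}

In degrees 1, 2, 3 the following statement gives the lists of
\cite[Sec.~5.2]{S}.

\begin{corollary}
A polynomial $P(h_1,\dots,h_8)$ is an integral of $\vH$ if and only if it is a
polynomial in $H,h_6,h_7,h_8,C$.
\end{corollary}

\begin{proof}
These five functions are integrals by Theorem~\ref{th:cas}. Conversely, on each
$\Sigma$ an integral $P$ is a polynomial in $H,g_1,g_2,h_0$. As $P$ does not
depend on $y$ and the $\ell_k$ are independent, it is a polynomial in $H$
alone. When a point runs over $\Sigma$, the pair $(h_1,h_2)$ is arbitrary and
$B_h$ runs over all translates of $B$. Thus $P$ is invariant under rotations of
$(h_1,h_2)$, and for $h_7\Delta\ne0$
\[
P(h)=P\bigl(h_1,h_2,-C/(2\Delta),0,0,h_6,h_7,h_8\bigr).
\]
Hence $\Delta^mP=\sum c_{jk}(h_6,h_7,h_8)H^jC^k$ with polynomials $c_{jk}$.
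Take the least such $m\ge0$, and suppose that $m>0$. At a nonzero point of the
cone $\{\Delta=0\}\subset\CC^3$, the function $C$ is a nonzero quadratic form
in $h_4,h_5$, so it is algebraically independent of $H$. Thus all $c_{jk}$
vanish on the cone, and they are divisible by the irreducible polynomial
$\Delta$. This contradicts the choice of $m$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Two questions about the method of Sec.~\ref{sec:sharp} are not answered here.
\begin{enumerate}
\item
Can the curves \eqref{cubic} also be used to describe the rational integrals on
$\Sigma$?
\item
Does the argument extend to free Carnot groups of rank 2 and step at least 5,
where $[L,L]$ is not Abelian?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ABM}
S.~V. Agapov, M. Bialy, A.~E. Mironov,
Integrable magnetic geodesic flows on 2-torus: new example via quasi-linear
system of PDEs, arXiv:1605.04234.

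\bibitem{AS}
A.~A. Agrachev, Yu.~L. Sachkov,
\emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{BBKM}
I.~A. Bizyaev, A.~V. Borisov, A.~A. Kilin, I.~S. Mamaev,
Integrability and nonintegrability of sub-Riemannian geodesic flows on Carnot
groups, \emph{Regul. Chaotic Dyn.} 21 (2016), 759--774.

\bibitem{BLP}
A. Bravo-Doddoli, E. Le Donne, N. Paddeu,
Symplectic reduction of the sub-Riemannian geodesic flow for metabelian
nilpotent groups, arXiv:2211.05846.

\bibitem{K}
V.~N. Kolokol'tsov,
Geodesic flows on two-dimensional manifolds with an additional first integral
that is polynomial in the velocities,
\emph{Math. USSR-Izv.} 21 (1983), 291--306.

\bibitem{KVL}
B. Kruglikov, A. Vollmer, G. Lukes-Gerakopoulos,
On integrability of certain rank 2 sub-Riemannian structures,
\emph{Regul. Chaotic Dyn.} 22 (2017), 502--519; arXiv:1507.03082.

\bibitem{LS}
L.~V. Lokutsievskiy, Yu.~L. Sachkov,
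Liouville integrability of sub-Riemannian problems on Carnot groups of step 4
or greater, \emph{Sb. Math.} 209 (2018), 672--713.

\bibitem{MF}
A.~S. Mishchenko, A.~T. Fomenko,
Generalized Liouville method of integration of Hamiltonian systems,
\emph{Funct. Anal. Appl.} 12 (1978), 113--121.

\bibitem{P}
A.~V. Podobryaev,
Casimir functions of free nilpotent Lie groups of steps three and four,
arXiv:2006.00224.

\bibitem{S}
Yu.~L. Sachkov,
Sub-Riemannian geodesics on the free Carnot group with the growth vector
$(2,3,5,8)$, arXiv:1404.7752.

\end{thebibliography}

\end{document}
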